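# Maximizing Nonmonotone Submodular Functions by Unbiased Black-Box Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best approximation ratio achievable with polynomially many evaluations for unconstrained non-negative submodular maximization is 1/2. The double greedy algorithm attains it by starting from the empty set, which an unbiased search heuristic may need exponential time to find. We show that unbiased algorithms attain this ratio nevertheless. A parameter-free evolutionary algorithm with exact fitness values and unbiased operators of arity at most three obtains a $(1/2-\varepsilon)$-approximation in expected time $\mathcal O(n\log(n)/\varepsilon)$. For constant $\varepsilon<1/4$, this is optimal up to a factor $\mathcal O(\log^2 n)$. The ratio 1/2 itself is reached in expected polynomial time, even with arity two. For constant $\varepsilon>0$, we also obtain the ratio $1/2-\varepsilon$ in expected polynomial time in two other models, neither of which is unbiased. In the first, fitness values can only be compared. In the second, mutation is the only variation operator, and the algorithm sees the fitness and the number of 0-bits.

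**Keywords**

Submodular functions, black-box complexity, unbiased variation, ranking-based algorithms, linkage learning, approximation, runtime, theory.

## 1 Introduction

Evolutionary algorithms are meant to work with little knowledge of the problem. Their operators usually treat the bit values 0 and 1 alike, their selection often uses only comparisons, and many of them rely on mutation alone. Black-box complexity measures what such restrictions cost. For a hard problem, the first question is whether they lower the approximation ratio that can be reached in polynomial time.

Friedrich and Neumann (2015) proved approximation guarantees for evolutionary algorithms on monotone and on symmetric submodular functions. They asked about functions that have neither property, and about the black-box complexity of submodular functions in the unbiased model of Lehre and Witt (2012). We address both questions for unconstrained maximization.

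More formally, let $X=\{1,\dots,n\}$ and let $f:2^X\to\mathbb R_{\ge0}$ be *submodular*, that is, $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq X$. We write OPT for the maximum of $f$ and call a set of value at least $\alpha\cdot\mathrm{OPT}$ an *$\alpha$-approximation*. Time is the number of fitness evaluations.

Feige et al. (2011) showed that a random set has expected value at least $\mathrm{OPT}/4$, and that every constant ratio above 1/2 requires exponential time. The double greedy algorithm of Buchbinder et al. (2015) attains 1/2. The guarantees known to us for restricted algorithms are weaker:

- *Evolutionary algorithms.* Variants of the (1+1) EA and of the multiobjective algorithm GSEMO come arbitrarily close to 1/3 (Friedrich et al., 2018; Qian et al., 2019).
- *Unbiased algorithms.* The simulated annealing algorithm of Oveis Gharan and Vondrák (2011) does not need to distinguish the two bit values. It achieves 0.41.
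- *Ranking-based algorithms.* The ratio $\sqrt2-1$ can be achieved with $n$ comparisons (arXiv:2612.43047). Comparison oracles have also been studied for monotone functions under a matroid constraint (arXiv:2612.48037).

An unbiased algorithm behaves on $f$ as it does on $x\mapsto f(x\oplus z)$, for every bit string $z$. It must therefore maximize functions that become submodular only after an unknown set of variables is negated. In general, this set cannot be recovered in polynomial time (Section 3.1).

We prove the following statements for all non-negative submodular functions.

- An unbiased algorithm of arity three, which we call the Linkage EA, achieves a $(1/2-\varepsilon)$-approximation in expected time $\mathcal O(n\log(n)/\varepsilon)$ (Theorem 2). The ratio 1/2 is reached in expected polynomial time, even with arity two (Theorem 3). Hence, for every arity of at least two and every constant $\alpha$, the unbiased black-box complexity of finding an $\alpha$-approximation is polynomial if and only if $\alpha\le1/2$.
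- For constant $\varepsilon>0$, a ranking-based algorithm that may query arbitrary search points achieves a $(1/2-\varepsilon)$-approximation in expected polynomial time (Theorem 4).
- For constant $\varepsilon>0$, the same holds for a mutation-only algorithm that sees the fitness and the number of 0-bits, which are the two objectives of the GSEMO (Theorem 5).

The first statement is the main result. The Linkage EA improves groups of bits separately and merges two groups when their improvements interfere. Its ingredients are known: path relinking (Glover et al., 2000) with the double greedy rule, groupwise mixing (Thierens and Bosman, 2011), and the detection of interactions by perturbation and bisection (Munetomo and Goldberg, 1999; Streeter, 2004). What is new is the proof that interactions which the algorithm never detects do not harm the ratio.

The other two results build on the constant-round double greedy algorithms of Chen et al. (2019) and Ene et al. (2018). Theorem 4 also uses the approximation of monotone sequences due to Birgé (1987). Similar enumerations appear in ordered optimization (Chakrabarty and Swamy, 2019).

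Section 2 introduces the models and the Linkage EA. Sections 3, 4, and 5 treat unbiased, ranking-based, and mutation-only algorithms, respectively. Section 6 discusses what remains open.

## 2 Preliminaries

We identify subsets of $X$ with bit strings. The string $x\oplus B$ results from $x$ by flipping the positions in $B$, and we write $x\oplus i$ for $x\oplus\{i\}$. Let $a^+=\max\{a,0\}$. Logarithms written as $\log$ are binary. Throughout, $f$ is non-negative and submodular, $O$ is a fixed optimal set, $n\ge2$, and $\mathrm{OPT}>0$. We do not assume $f(\emptyset)=0$.

### 2.1 Submodular Functions

The marginal value $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ is nonincreasing in $x$. Consequently, if the disjoint sets $B_1,\dots,B_k$ all lie outside $x$, or all lie inside $x$, then

$$f(x\oplus B_1\oplus\dots\oplus B_k)-f(x)\le\sum_{j=1}^k\bigl(f(x\oplus B_j)-f(x)\bigr).\tag{1}$$

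The following standard bound needs no independence.

LEMMA 1: *Let $p_1\le1$ and $p_0\ge0$. Let $Z$ be a random set that contains each element of $O$ with probability at least $p_1$ and each other element with probability at most $p_0$. Then $\mathbb E f(Z)\ge(p_1-p_0)\mathrm{OPT}$. If $p_1\le1/2$ and no element has probability above $1/2$, then $f(\emptyset)/2$ can be added to this bound.*

PROOF: The convexity of the Lovász extension (Lovász, 1983) and Jensen's inequality give

$$\mathbb E f(Z)\ge\int_0^1 f(\{i:\Pr[i\in Z]\ge\theta\})\,d\theta .$$

The integrand is non-negative and equals OPT for $p_0<\theta\le p_1$. Under the additional assumption, it equals $f(\emptyset)$ for $\theta>1/2$. □

### 2.2 Black-Box Models

A variation operator of *arity* $k$ maps $k$ parents to a random offspring. It is *unbiased* if it commutes, in distribution, with every permutation of the positions and with every map $x\mapsto x\oplus z$. Examples are uniform sampling, complementation, flipping a random position in which two parents differ, and forming the sum $x\oplus x'\oplus x''$ of three parents. We consider three classes of algorithms.

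- *Unbiased algorithms* (Lehre and Witt, 2012) create every search point by applying an unbiased operator to earlier points. They see the fitness values, but never the bit strings. Every created point counts as one evaluation.
- *Ranking-based algorithms* (Doerr and Winzen, 2014) may query arbitrary points. They learn only how the fitness values of these points compare.
- *Mutation-only algorithms* use unbiased operators of arity at most one. For each created point $x$, they see $f(x)$ and the number $|x|_0$ of 0-bits.

### 2.3 Algorithms

Let $\pi(a,b)=a^+/(a^++b^+)$, with $\pi(a,b)=1/2$ if the denominator is zero. Algorithm 1 moves two parents toward each other until they meet. It treats them symmetrically.

**Algorithm 1** Relink$(x,x')$

> **while** $x\ne x'$ **do**
> &emsp;choose a position $i$ with $x_i\neq x'_i$ uniformly at random
> &emsp;$a:=f(x\oplus i)-f(x)$ and $b:=f(x'\oplus i)-f(x')$
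> &emsp;with probability $\pi(a,b)$ set $x:=x\oplus i$, otherwise set $x':=x'\oplus i$
> **return** $x$

If one parent contains the other, this is the double greedy algorithm. Its analysis rests on the function

$$\varphi(w,a,b)=2\max\{(1-w)a,\;wb\}-wa-(1-w)b,$$

which satisfies

$$\varphi(\pi(a,b),a,b)\le0\quad\text{if }\max\{a,b\}>0\text{ or }a=b=0.\tag{2}$$

Indeed, the left side is $-(a-b)^2/(a+b)$ if both numbers are positive, and $-\max\{a,b\}$ in the other cases. We recall the guarantee of Buchbinder et al. (2015) with its proof, since we need the terms for the two parents.

LEMMA 2: *Let $x\subseteq x'$, and let $m$ be the largest fitness of a set between them. The output $y$ of Relink$(x,x')$ satisfies $f(y)\ge\max\{f(x),f(x')\}$ and*

$$\mathbb E f(y)\ge\frac m2+\frac{f(x)+f(x')}4 .$$

PROOF: In every step, submodularity gives $a+b\ge0$. Hence (2) applies, and the chosen move does not decrease the fitness.

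Let $o$ start as a set of value $m$ between the parents, and copy every decided bit into $o$. Put $w=\pi(a,b)$. If $i\in o$, then $o$ changes with probability $1-w$ and loses at most $a$. Otherwise, it changes with probability $w$ and loses at most $b$. By (2), the sum $f(x)+f(x')+2f(o)$ does not decrease in expectation. Its final value is $4f(y)$. □

The Linkage EA (Algorithm 2) maintains a search point $r$ and a partition of the positions into *groups*. We call one pass through its outer loop a *generation*.

**Algorithm 2** Linkage EA

> choose $r\in\{0,1\}^n$ uniformly at random and make each position a group
> **repeat**
> &emsp;flip each group in $r$, as a whole, independently with probability 1/2
> &emsp;$s:=r$
> &emsp;**for** each group $C$, in order of nonincreasing size, **do**
> &emsp;&emsp;$y:=\text{Relink}(r,\,r\oplus C)$
> &emsp;&emsp;$s':=s\oplus r\oplus y$
> &emsp;&emsp;**if** $f(s')-f(s)\ge f(y)-f(r)$ **then** *accept* $C$ and set $s:=s'$
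> &emsp;&emsp;**else** *reject* $C$ and record the pair Link$(r,y,s)$
> &emsp;for each recorded pair of positions, merge their groups
> **until** *stop*

The procedure Link works as follows. Let $i_1,\dots,i_u$ be the positions in which $y$ differs from $r$. Let $j_1,\dots,j_v$ be those in which $s$ differs from $r$, in the order in which they were changed. The former lie in $C$ and the latter in earlier groups. Define the grid of search points

$$G(k,l)=r\oplus\{i_1,\dots,i_k\}\oplus\{j_1,\dots,j_l\},$$

and give the rectangle $[k,k']\times[l,l']$ the weight

$$f(G(k',l'))-f(G(k',l))-f(G(k,l'))+f(G(k,l)).$$

The rectangle $[0,u]\times[0,v]$ has weight $f(s')-f(y)-f(s)+f(r)$, which is negative because $C$ was rejected. In particular, $u,v\ge1$. When a rectangle is cut in two, its weight is the sum of the two new weights. Link repeatedly halves a longest side and keeps a part of negative weight. It ends with a unit square $[k-1,k]\times[l-1,l]$ and returns $(i_k,j_l)$.

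## 3 Unbiased Algorithms

### 3.1 Lower Bounds

We first record the limits against which our upper bounds should be measured. They are known or follow from standard arguments (Droste et al., 2006; Feige et al., 2011; Li et al., 2022).

THEOREM 1: *Let $\alpha$ be a constant. In the worst case over non-negative submodular functions, every black-box algorithm needs expected time $\Omega(n/\log n)$ to obtain an $\alpha$-approximation if $\alpha>1/4$, and $e^{\Omega(n)}$ if $\alpha>1/2$. Furthermore, there is such a function on which every unbiased algorithm needs expected time $\Omega(2^n)$ to create the empty set.*

PROOF: For the first claim, choose $P\subseteq X$ uniformly at random and consider the directed cut function $f_P(x)=|x\cap P|\cdot|X\setminus(x\cup P)|$. Fix $x$ and a small constant $\delta>0$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ we have $f_P(x)\le(1/4+\delta)^2n^2$ and $\mathrm{OPT}\ge(1/4-\delta)n^2$, so $x$ is not an $\alpha$-approximation.

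Each query has at most $n^2$ possible answers. Once the random bits of the algorithm are fixed, at most $tn^{2t}$ points can therefore occur among its first $t$ queries. For $t=cn/\log n$ with a small constant $c$, a union bound gives success probability $o(1)$.

Feige et al. (2011) proved that an expected ratio exceeding 1/2 by a constant requires $e^{\Omega(n)}$ queries. The second claim follows by truncating runs and applying Markov's inequality.

For the last claim, take $f(x)=\min\{|x|,1\}$. An unbiased algorithm finds $\emptyset$ on $f$ as quickly as it finds $z$ on $f(\cdot\oplus z)$. For uniformly random $z$, it succeeds within $t$ queries with probability at most $t2^{-n}$. □

### 3.2 Upper Bound for the Linkage EA

The algorithm may never learn which bits of $r$ are ones. It does learn that certain bits are equal.

LEMMA 3: *At all times, $r$ is constant on every group. Each position belongs to a rejected group in at most $\log n$ generations, and there are at most $n-1$ rejections in total.*

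PROOF: The first claim holds initially and is preserved when a whole group is flipped. Suppose Link returns $(i,j)=(i_k,j_l)$. The point $x=G(k-1,l-1)$ agrees with $r$ in positions $i$ and $j$, and

$$f(x)+f(x\oplus i\oplus j)<f(x\oplus i)+f(x\oplus j).$$

If $x_i\ne x_j$, the sets on the right are the union and the intersection of those on the left, which contradicts submodularity. Hence $r_i=r_j$, and merging preserves the claim.

A rejected group is merged with an earlier group, which is at least as large. The group of each of its positions thus at least doubles in size. The pairs recorded in one generation form a forest on the groups, so each rejection reduces the number of groups by one. □

LEMMA 4: *The Linkage EA can be implemented as an unbiased algorithm of arity three whose first $t$ generations take time $\mathcal O(nt+n\log n)$.*

PROOF: Sample $x^0$ uniformly and create its complement. For $i=1,\dots,n$, obtain $x^i$ from $x^{i-1}$ by flipping a random position in which $x^{i-1}$ differs from that complement. Give this position the *name* $i$. The position named $i$ can now be flipped in any point $x$ by forming $x\oplus x^{i-1}\oplus x^i$. The algorithm starts with $r=x^0$ and stores groups and differences between points as sets of names. All its decisions depend only on names and fitness values.

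Apart from Link, a generation takes $\mathcal O(n)$ single flips. Within the same bound, we can create $y$ from $r$, and $s'$ from $s$, one flip at a time. This makes all points $G(k,0)$ and $G(0,l)$ available. Any other grid point equals $G(k,0)\oplus G(0,l)\oplus r$ and costs one evaluation. A call of Link therefore takes time $\mathcal O(\log n)$, and by Lemma 3 there are fewer than $n$ calls. □

We come to the main result.

THEOREM 2: *For every non-negative submodular function and every $0<\varepsilon\le1/2$, the Linkage EA obtains a $(1/2-\varepsilon)$-approximation in expected time $\mathcal O(n\log(n)/\varepsilon)$. More precisely, the expected number of generations is at most*

$$\frac{4\log n+1}{\varepsilon+f(\emptyset)/(4\,\mathrm{OPT})}.\tag{3}$$

*Bound (3) also holds for $\varepsilon=0$ if $f(\emptyset)>0$.*

PROOF: We first analyze one generation, conditioned on everything that happened before it. Let $r$ be the point after the random flips, and let $s$ be the point at the end of the generation. By Lemma 3, $r$ is a union of groups and contains each group independently with probability 1/2.

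*The gain of one group.* For a group $C$, define

$$m_C=\max_{A\subseteq C}f\bigl((r\setminus C)\cup A\bigr),\qquad d_C=m_C-\frac{f(r\setminus C)+f(r\cup C)}2 .$$

Both depend only on $r\setminus C$, and

$$d_C=\mathbb E[\,m_C-f(r)\mid r\setminus C\,].\tag{4}$$

Let $\gamma_C=f(y)-f(r)$ be the gain that Relink finds for $C$. Its parents are $r\setminus C$ and $r\cup C$ in some order, so Lemma 2 gives

$$0\le\gamma_C\le m_C-f(r)\le2d_C,\qquad\mathbb E[\gamma_C\mid r\setminus C]\ge d_C/2 .$$

Rejection may be correlated with the gain. To account for this, let

$$q_C=\Pr[C\text{ is rejected}\mid r\setminus C],\qquad\lambda_C=(1-4q_C)^+ .$$

Rejections contribute at most $2d_Cq_C$ to the conditional expectation of $\gamma_C$. As $\gamma_C\ge0$, we obtain

$$\mathbb E[\gamma_C\cdot\mathbf 1\{C\text{ is accepted}\}\mid r\setminus C]\ge\lambda_Cd_C/2 .$$

Each accepted group raises $f(s)$ by at least $\gamma_C$. Since $\lambda_C$ depends only on $r\setminus C$, summing over the groups and using (4) yields

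$$\mathbb E f(s)\ge\mathbb E f(r)+\frac12\,\mathbb E\sum_C\lambda_C\,(m_C-f(r)).\tag{5}$$

*Comparison with the optimum.* For the analysis only, given $r$, mark each group $C$ independently with probability $\lambda_C$. Let $\Lambda$ be the union of the marked groups, and put

$$Z^+=r\cup(\Lambda\cap O),\qquad Z^-=r\setminus(\Lambda\setminus O).$$

The set $Z^+$ arises by copying $O$ into the marked groups outside $r$. The set $Z^-$ arises by copying $O$ into the marked groups inside $r$. Copying $O$ into a single group $C$ gains at most $m_C-f(r)$. Applying (1) to both sets gives

$$f(Z^+)+f(Z^-)-2f(r)\le\sum_{C\text{ marked}}(m_C-f(r)).$$

We take expectations and substitute into (5). The terms $\mathbb E f(r)$ cancel, leaving

$$\mathbb E f(s)\ge\tfrac12\bigl(\mathbb E f(Z^+)+\mathbb E f(Z^-)\bigr).\tag{6}$$

Moreover, $1-\lambda_C\le4q_C$ implies, for every position $i$,

$$\Pr[i\notin\Lambda]\le4\Pr[\text{the group of }i\text{ is rejected}].\tag{7}$$

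*Averaging over the generations.* We add the generation number $t$ as an index. Fix an integer $T\ge1$. Let $\tau$ be the minimum of $T$ and the first $t$ with $f(s_t)\ge(1/2-\varepsilon)\mathrm{OPT}$, and let $\mu=\mathbb E\tau$. The event $\tau\ge t$ is determined before generation $t$, so (6) and (7) hold conditioned on it.

Choose $t$ with probability $\Pr[\tau\ge t]/\mu$, and draw $(r,s,\Lambda,Z^+,Z^-)$ from generation $t$ conditioned on $\tau\ge t$. This mixture also satisfies (6), and each position lies in $r$ with probability 1/2. By (7) and Lemma 3,

$$\Pr[i\notin\Lambda]\le\frac4\mu\sum_t\Pr[\tau\ge t\text{ and the group of }i\text{ is rejected in generation }t]\le\frac{4\log n}\mu=:\delta .$$

Hence Lemma 1 applies to $Z^+$ with $(p_1,p_0)=(1-\delta,1/2)$. It applies to $Z^-$ with $(p_1,p_0)=(1/2,\delta)$, including the additional term because $Z^-\subseteq r$. With (6), we get

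$$\mathbb E\sum_{t\le\tau}f(s_t)=\mu\,\mathbb E f(s)\ge\Bigl(\frac\mu2-4\log n\Bigr)\mathrm{OPT}+\frac{\mu f(\emptyset)}4 .$$

All terms of the sum except the last are below $(1/2-\varepsilon)\mathrm{OPT}$. The left side is therefore at most $\mu(1/2-\varepsilon)\mathrm{OPT}+\mathrm{OPT}$, which shows that $\mu$ is at most (3). Letting $T\to\infty$ and applying Lemma 4 completes the proof. □

Together with Theorem 1, this determines the complexity up to logarithmic factors.

COROLLARY 1: *For constant $\alpha\in(1/4,1/2)$ and any arity of at least three, the unbiased black-box complexity of finding an $\alpha$-approximation of a non-negative submodular function lies between $\Omega(n/\log n)$ and $\mathcal O(n\log n)$.*

As an example, the cut function of a directed graph with non-negative weights is submodular but in general neither monotone nor symmetric. The Linkage EA finds a $(1/2-\varepsilon)$-approximation of the maximum directed cut in expected time $\mathcal O(n\log(n)/\varepsilon)$, even if the encoding of the two sides is reversed for an unknown set of vertices.

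### 3.3 The Exact Threshold

We now remove the $\varepsilon$ and lower the arity.

THEOREM 3: *For every non-negative submodular function, an unbiased algorithm of arity three obtains a 1/2-approximation in expected time $\mathcal O(n^3\log n)$. An unbiased algorithm of arity two does so in expected time $\mathcal O(n^7\log n)$.*

PROOF: Freezing one position at one value gives a half-cube, on which $f$ is again submodular. Some half-cube $H$ contains $O$ and has a smallest set of value at least $\mathrm{OPT}/n$. If $O=\emptyset$, freeze any position at 0. Otherwise $f(O)\le\sum_{i\in O}f(\{i\})$, and we freeze the best $i\in O$ at 1.

Name the positions as in Lemma 4 and interleave $2n$ runs of the Linkage EA, one on each half-cube. By (3) with $\varepsilon=0$, the run on $H$ needs $\mathcal O(n\log n)$ generations in expectation. This proves the first claim.

For arity two, we alternate between uniform sampling and a simulation of this algorithm. Let $p=1/(8n^2)$. We distinguish two cases.

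*Some value $c$ is taken on at least a fraction $1-p$ of all points.* Let $r$ be uniform in $H$, so that $\Pr[f(r)\ne c]\le2p$. By (1),

$$f(r\cup O)+f(r\cap O)\le2f(r)+\sum_i\bigl(f(r\oplus i)-f(r)\bigr)^+,$$

where $i$ ranges over the $n-1$ free positions. By Lemma 1, applied on $H$, the left side has expectation at least $(1+1/(2n))\mathrm{OPT}$. The right side has expectation at most

$$2c+4p\,\mathrm{OPT}+4(n-1)p\,\mathrm{OPT}=2c+\mathrm{OPT}/(2n).$$

Thus $c\ge\mathrm{OPT}/2$, and uniform sampling succeeds in expected constant time.

*No such value exists.* The path $x^0,\dots,x^n$ of Lemma 4 is built with arity two. Any point specified by names can be brought onto this path by at most $n^2$ exchanges of two consecutive flips. Such an exchange replaces some $x^k$ by the other common neighbor of $x^{k-1}$ and $x^{k+1}$.

To perform it, create a random common neighbor $v$ of these two points. Then apply to $(v,x^k)$ the unbiased operator that returns $v$ if its parents are equal and a uniformly random point otherwise. If the fitness of the result differs from $f(v)$, then $v\ne x^k$, and we use $v$. Otherwise we try again. Each attempt succeeds with probability at least $p/2$. Every query is thus simulated without error in expected time $\mathcal O(n^4)$. □

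## 4 Ranking-Based Algorithms

Comparisons do not reveal the differences $a$ and $b$ that double greedy needs. They do reveal the order of the $n$ neighbors of a search point. We show that this order leaves only polynomially many substantially different possibilities for the marginal values, and that the marginal values at constantly many points suffice.

For $p\in[0,1]^n$, let $R_p$ contain each $i$ independently with probability $p_i$, and let $F(p)=\mathbb E f(R_p)$ be the multilinear extension. We write $\nabla f(x)=(\partial_if(x))_{i\in X}$. Then $\nabla F(p)=\mathbb E\nabla f(R_p)$, and each coordinate of $\nabla F$ is nonincreasing in $p$.

LEMMA 5: *For $\eta>0$ and $p\in[\eta,1-\eta]^n$, we have $\sum_i\bigl(\mathbb E[\partial_if(R_p)^2]\bigr)^{1/2}\le4\,\mathrm{OPT}/\eta$.*

PROOF: Let $R'$ and $R''$ be independent sets that contain each element independently with probability $\eta/2$. We can couple them with $R_p$ so that $R'\cup R''\subseteq R_p$. Submodularity then gives

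$$\mathbb E\bigl[(\partial_if(R_p)^+)^2\bigr]\le\mathbb E\bigl[\partial_if(R')^+\,\partial_if(R'')^+\bigr]=\bigl(\mathbb E\,\partial_if(R')^+\bigr)^2 .$$

The set $\{i\in R':\partial_if(R')>0\}$ has value at least $\sum_{i\in R'}\partial_if(R')^+$, as we see by inserting its elements one by one. Since $\partial_if(R')$ is independent of the event $i\in R'$, it follows that $\frac\eta2\sum_i\mathbb E\,\partial_if(R')^+\le\mathrm{OPT}$. The positive parts therefore contribute at most $2\,\mathrm{OPT}/\eta$. The same argument for $x\mapsto f(X\setminus x)$ bounds the negative parts. □

We use the following fractional double greedy scheme. Let $0<\eta<1/4$, $K=\lceil\eta^{-2}\rceil$, and $h=(1-2\eta)/K$. Start with $p^0=\eta\mathbf 1$ and $q^0=(1-\eta)\mathbf 1$. In step $t=0,\dots,K-1$, take estimates $\hat a^t$ and $\hat b^t$ of $a^t=\nabla F(p^t)$ and $b^t=-\nabla F(q^t)$, and set

$$w^t_i=\pi(\hat a^t_i,\hat b^t_i),\qquad p^{t+1}=p^t+hw^t,\qquad q^{t+1}=q^t-h(\mathbf 1-w^t).\tag{8}$$

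All points stay in $[\eta,1-\eta]^n$. Furthermore, $p^t\le q^t$ and $p^K=q^K$.

LEMMA 6: *Let $e_t=\|\hat a^t-a^t\|_1+\|\hat b^t-b^t\|_1$. For arbitrary estimates,*

$$F(p^K)\ge\Bigl(\frac12-3\eta\Bigr)\mathrm{OPT}-\frac1K\sum_{t<K}e_t .$$

PROOF: Fix a step and a position, omit the indices, and let $e=|\hat a-a|+|\hat b-b|$. We have $a+b\ge0$. If one of the estimates is positive, then $\varphi(w,\hat a,\hat b)\le0$ by (2). Otherwise $w=1/2$ and $\varphi(w,\hat a,\hat b)\le-(\hat a+\hat b)/2\le e$. For fixed $w$, the function $\varphi$ is the maximum of two linear forms with coefficients in $[-2,2]$. Hence $\varphi(w,a,b)\le3e$.

Let $o^t$ agree with $q^t$ on $O$ and with $p^t$ elsewhere. Monotonicity of the gradient gives $a^{t+1}\le a^t$, $b^{t+1}\le b^t$, and

$$\begin{aligned}
F(p^{t+1})-F(p^t)&\ge h\langle w^t,a^{t+1}\rangle\ge h\langle w^t,a^t\rangle-h\langle\mathbf 1,a^t-a^{t+1}\rangle,\\
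F(q^{t+1})-F(q^t)&\ge h\langle\mathbf 1-w^t,b^{t+1}\rangle\ge h\langle\mathbf 1-w^t,b^t\rangle-h\langle\mathbf 1,b^t-b^{t+1}\rangle,\\
F(o^{t+1})-F(o^t)&\ge-h\sum_i\max\{(1-w^t_i)a^t_i,\;w^t_ib^t_i\}.
\end{aligned}$$

The last line uses that $-b^t\le\nabla F\le a^t$ between $p^t$ and $q^t$.

Add the first two lines and twice the third, and sum over $t$. Since $p^K=q^K=o^K$, $a^K+b^K=0$, and $F\ge0$, we obtain

$$4F(p^K)\ge2F(o^0)-3h\sum_te_t-h\langle\mathbf 1,a^0+b^0\rangle .$$

Lemma 1 gives $F(o^0)\ge(1-2\eta)\mathrm{OPT}$, and Lemma 5 gives $\langle\mathbf 1,a^0+b^0\rangle\le8\,\mathrm{OPT}/\eta$. The claim follows from $h\le1/K\le\eta^2$. □

LEMMA 7: *For $0<\delta<1$, there is a list of $(2n/\delta)^{\mathcal O(1/\delta)}$ vectors such that every nonincreasing $v\in[0,1]^n$ is within $\ell_1$-distance $2\delta\|v\|_1+\delta$ of a vector in the list.*

PROOF: Call the integers $\lceil(1+\delta)^j\rceil$, $j\ge0$, breakpoints. Replace $v_i$ by $v_k$, where $k$ is the first breakpoint with $k\ge i$ and where $v_k=0$ for $k>n$. The largest breakpoint not exceeding a positive integer $m$ is at least $m/(1+\delta)$. Hence every level set of $v$, and so also $\|v\|_1$, shrinks by a factor of at most $1+\delta$.

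Next, set the entries below $\delta/n$ to zero and round the others down to powers of $1+\delta$. The result $\hat v$ satisfies $\hat v\le v$ and $\|\hat v\|_1\ge\|v\|_1/(1+\delta)^2-\delta$, which gives the distance bound.

The vector $\hat v$ is determined by a monotone map between two ordered sets of size $M=\mathcal O(\log(2n/\delta)/\delta)$. There are at most $4^M$ such maps. □

THEOREM 4: *For every non-negative submodular function and every $0<\varepsilon<1/2$, a ranking-based algorithm obtains a $(1/2-\varepsilon)$-approximation in expected time $(n/\varepsilon)^{\mathcal O(\varepsilon^{-8})}$.*

PROOF: Scaling $f$ does not affect comparisons, so we may assume $\mathrm{OPT}=1$. Let $\eta=\varepsilon/62$, $\delta=\eta^2$, and $N=\lceil\eta^{-4}\rceil$.

Ranking a point $x$ together with its $n$ neighbors reveals the signs and the order of the numbers $f(x\oplus i)-f(x)\in[-1,1]$. Apply Lemma 7 separately to their positive and negative parts, and reverse the signs at the positions $i\in x$. This produces $(2n/\delta)^{\mathcal O(1/\delta)}$ *candidates*, one of which is within $\ell_1$-distance $2\delta\|\nabla f(x)\|_1+2\delta$ of $\nabla f(x)$.

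The algorithm explores a tree of runs of (8). At a node of depth $t<K$, it draws $N$ fresh samples of $R_{p^t}$ and $N$ of $R_{q^t}$. It creates one child for each way of choosing a candidate for every sample. For that child, $\hat a^t$ and $-\hat b^t$ are the averages of the candidates chosen for the first and the second set of samples. At each leaf, it evaluates one sample of $R_{p^K}$. The total time is $(2n/\delta)^{\mathcal O(KN/\delta)}=(n/\varepsilon)^{\mathcal O(\varepsilon^{-8})}$.

For the analysis, follow the branch that always chooses the candidates closest to the true vectors. By Lemma 5, the mean of $N$ true vectors differs from its expectation by at most $4/(\eta\sqrt N)\le4\eta$ in expected $\ell_1$-norm. Replacing the true vectors by the candidates adds an expected error of at most $8\delta/\eta+2\delta\le10\eta$. Thus $\mathbb E e_t\le28\eta$.

By Lemma 6, the sample at the leaf of this branch has expected value at least $1/2-31\eta=1/2-\varepsilon/2$. As $f\le1$, it is a $(1/2-\varepsilon)$-approximation with probability at least $\varepsilon/2$. Independent repetitions complete the proof. □

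## 5 Mutation-Only Algorithms

A mutation-only algorithm cannot combine search points, and it does not know which position a mutation has flipped. So it cannot store the vectors in (8) by position. We show that it can recompute the relevant coordinate after each flip.

An *$i$-edge* is a pair of created points that differ exactly in position $i$. Flipping a random bit produces an $i$-edge for an unknown $i$, and $|x|_0$ tells which endpoint contains $i$. We call a vector $v$ *readable* if there is a mutation-only procedure with the following property. Given $0<\xi<1/2$ and any $i$-edge, it makes at most $\mathrm{poly}(n/\xi)$ evaluations and returns $v_i$ up to error $\xi$ with probability at least $1-\xi$.

LEMMA 8: *Suppose that $f\le1$ and that $p\in[0,1]^n$ is readable. Then $\nabla F(p)$ is readable, and $R_p$ can be sampled up to total variation distance $\xi$ in time $\mathrm{poly}(n/\xi)$.*

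PROOF: Let $0<\rho,\zeta<1$. Starting from a point $x$, perform a Poisson number of steps with mean $n\ln(1/\rho)$. Each step flips a random bit to obtain a $j$-edge. It then continues from the endpoint containing $j$ with probability $p_j$, and from the other endpoint otherwise. The positions behave independently, and each remains untouched with probability $\rho$. The outcome is therefore distributed as $R_{\rho x+(1-\rho)p}$. This distribution is within distance $n\rho$ of that of $R_p$.

To implement the process, stop after at most $L=\lceil2n\ln(1/\rho)/\zeta\rceil$ steps. Read each $p_j$ with parameter $\zeta/(4L)$ and clip the result to $[0,1]$. By Markov's inequality and a union bound over the steps, this changes the distribution by at most $\zeta$. Taking $\rho=\xi/(2n)$ and $\zeta=\xi/2$ proves the claim about sampling.

Now let an $i$-edge with endpoints $x$ and $x\cup\{i\}$ be given. For the exact process, multilinearity shows that the expected final fitness values from the two endpoints differ by

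$$\rho\cdot\partial_iF(\rho x+(1-\rho)p).$$

Since $|\partial_if|\le1$, the second factor is within $2n\rho$ of $\partial_iF(p)$.

Take $\rho=\xi/(6n)$ and $\zeta=\rho\xi/6$, and run the implemented process $\mathcal O(\zeta^{-2}\log(1/\xi))$ times from each endpoint. By Hoeffding's inequality, with probability at least $1-\xi$ both sample means are within $2\zeta$ of the exact expectations. Their difference, divided by $\rho$, then estimates $\partial_iF(p)$ with error at most $2n\rho+4\zeta/\rho=\xi$. □

THEOREM 5: *For every constant $0<\varepsilon<1/2$, a mutation-only algorithm that sees $f(x)$ and $|x|_0$ obtains a $(1/2-\varepsilon)$-approximation of any non-negative submodular function in expected polynomial time. The degree of the polynomial depends on $\varepsilon$.*

PROOF: A uniformly random point $x$ has expected value at least $\mathrm{OPT}/4$ (Feige et al., 2011). Hence $f(x)\ge\mathrm{OPT}/8$ with probability at least 1/7. An attempt starts by sampling $x$. It is abandoned if $f(x)=0$, and otherwise it divides all fitness values by $8f(x)$. With probability at least 1/7, we then have $1/8\le\mathrm{OPT}\le1$. We assume this from now on, and impose the resulting time bound on every attempt.

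Let $\eta=\varepsilon/62$ and $\kappa=\eta/n$. Consider the deterministic run of (8) with $\hat a^t=a^t+\kappa\mathbf 1$ and $\hat b^t=b^t+\kappa\mathbf 1$. It has $e_t=2\eta$.

The constant vectors $p^0$ and $q^0$ are readable. If $p^t$ and $q^t$ are readable, then so are $a^t$ and $b^t$ by Lemma 8. Since $a^t_i+b^t_i\ge0$, the denominator in $\pi(a^t_i+\kappa,b^t_i+\kappa)$ is at least $2\kappa$. Errors of at most $\kappa\xi$ in both arguments keep it at least $\kappa$, and so change the value of $\pi$ by at most $\xi$. Thus $w^t$, $p^{t+1}$, and $q^{t+1}$ are readable. As $K$ is a constant, induction shows that $p^K$ is readable.

We sample $R_{p^K}$ up to distance $\eta$. By Lemma 6, the expected fitness is at least

$$(1/2-3\eta)\mathrm{OPT}-3\eta\ge(1/2-27\eta)\mathrm{OPT}\ge(1/2-\varepsilon/2)\mathrm{OPT}.$$

Each attempt therefore succeeds with probability at least $\varepsilon/14$. □

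## 6 Discussion and Open Problems

For unconstrained non-negative submodular maximization, the threshold 1/2 survives each of three common restrictions on evolutionary algorithms. For unbiased algorithms of arity three, constant ratios below the threshold cost only $\mathcal O(n\log n)$ evaluations. Minimization behaves differently: the last part of Theorem 1 shows that it takes exponential time for unbiased algorithms of any arity.

Several questions remain.

- We treat the three restrictions separately. It is open whether the ratio 1/2 can be approached by unbiased algorithms of arity one, or by algorithms that are both unbiased and ranking-based.
- The polynomials in Theorems 4 and 5 have large degrees that depend on $\varepsilon$. It would be interesting to obtain a runtime polynomial in both $n$ and $1/\varepsilon$.
- A factor $\log^2n$ separates the bounds in Corollary 1, and our upper bound for arity two is probably far from tight.
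- Lemma 3 relies on exact fitness values. We do not know how much evaluation error an unbiased algorithm can tolerate without losing the ratio.
- We do not consider constraints. Nonmonotone functions under matroid constraints are the natural next case.

## References

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15(3): 1013–1022.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5): 1384–1402.

Chakrabarty, D., and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of the ACM Symposium on Theory of Computing*.

Chen, L., Feldman, M., and Karbasi, A. (2019). Unconstrained submodular maximization with constant adaptive complexity. In *Proceedings of the ACM Symposium on Theory of Computing*.

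Doerr, B., and Winzen, C. (2014). Ranking-based black-box complexity. *Algorithmica*, 68(3): 571–609.

Droste, S., Jansen, T., and Wegener, I. (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4): 525–544.

Ene, A., Nguyen, H. L., and Vladu, A. (2018). A parallel double greedy algorithm for submodular maximization. arXiv:1812.01591.

Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4): 1133–1153.

Friedrich, T., Göbel, A., Quinzan, F., and Wagner, M. (2018). Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations. arXiv:1805.10902.

Friedrich, T., and Neumann, F. (2015). Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4): 543–558.

Glover, F., Laguna, M., and Martí, R. (2000). Fundamentals of scatter search and path relinking. *Control and Cybernetics*, 29(3): 653–684.

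Lehre, P. K., and Witt, C. (2012). Black-box search by unbiased variation. *Algorithmica*, 64(4): 623–642.

Li, W., Feldman, M., Kazemi, E., and Karbasi, A. (2022). Submodular maximization in clean linear time. In *Advances in Neural Information Processing Systems*.

Lovász, L. (1983). Submodular functions and convexity. In A. Bachem, B. Korte, and M. Grötschel (Eds.), *Mathematical programming: The state of the art*. Berlin: Springer.

Munetomo, M., and Goldberg, D. E. (1999). Linkage identification by non-monotonicity detection for overlapping functions. *Evolutionary Computation*, 7(4): 377–398.

*Non-adaptive submodular function maximization*. Preprint, arXiv:2612.43047.

Oveis Gharan, S., and Vondrák, J. (2011). Submodular maximization by simulated annealing. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Qian, C., Yu, Y., Tang, K., Yao, X., and Zhou, Z.-H. (2019). Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. *Artificial Intelligence*, 275: 279–294.

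Streeter, M. J. (2004). Upper bounds on the time and space complexity of optimizing additively separable functions. In *Proceedings of the Genetic and Evolutionary Computation Conference (GECCO)*.

*Submodular maximization with comparison oracle: Continuous greedy without values*. Preprint, arXiv:2612.48037.

Thierens, D., and Bosman, P. A. N. (2011). Optimal mixing evolutionary algorithms. In *Proceedings of the Genetic and Evolutionary Computation Conference (GECCO)*.
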